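# Trace Ratio Metric Learning without an Eigengap: The Sharp Worst-Case Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised metric learning often maximizes a ratio of two traces over $p\times r$ orthonormal matrices, by an iteration that costs one eigendecomposition per step. The iteration is known to converge superlinearly, but the existing fast rates have constants that deteriorate when eigenvalues cluster. We determine its worst-case number of steps up to an absolute constant factor, simultaneously in the dimension $p$, the rank $r$, the condition number $\kappa$ and the relative accuracy $\epsilon$. For fixed $p$ and $\kappa>1$, and every $1\le r<p$, this number is $(p-1)\log_2\log(1/\epsilon)+O(1)$. The error thus decays doubly exponentially, uniformly over instances and starting points, with exact uniform order $2^{1/(p-1)}$. The upper bounds rest on a one-step inequality whose constants involve neither an eigengap nor a condition number. Explicit instances give matching lower bounds.

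## 1 Introduction

A common way to learn a Mahalanobis metric from must-links and cannot-links is to maximize the ratio of their projected scatters (Xiang et al., 2008). The standard solver alternates between evaluating this ratio and computing leading eigenvectors (Wang et al., 2007; Ngo et al., 2012). The 2D and kernel methods of *Robust Semi-Supervised Metric Learning Meets with High Dimensionality* (Anonymous, n.d.) are of this type. Theorem 6.1 of that paper states that they converge superlinearly. Its proof bounds the relative error after $k$ steps by
$$S^k(1-1/\kappa)^{k(k+1)/4},\tag{1}$$
where $S$ contains the inverse square root of an eigengap at the solution. This gap is unknown in advance and may be zero. Even when it is positive, (1) is not uniform over instances of a given size and condition number.

We ask how many eigendecompositions the solver needs in the worst case. Write $K=\log\kappa$ and $L=\log(1/\epsilon)$, and define
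$$\Psi(n,K)=n\log\Big(1+\frac{L}{n\,\alpha(n,K)}\Big),\qquad \alpha(n,K)=\log\Big(2+\frac{\min\{n,L\}}{K}\Big).\tag{2}$$
We prove that the answer is, up to an absolute constant factor,
$$1+K+\Psi(p-r,K)+\Psi(p-1,\min\{K,1\}).$$
The mechanism is that the spectrum at the solution defines at most $p-1$ scales. Quadratic convergence may have to start again at each of these scales, and at no others.

Section 2 sets up the iteration and reviews earlier rates. Section 3 bounds a single step in terms of the spectral scales, and Section 4 constructs slow instances. Section 5 combines them into the main theorem. The contributions are the following:

- A doubly exponential convergence bound that depends only on $p$ and $\kappa$, holds from every starting point, and needs no eigengap.
- The exact leading term $(p-1)\log_2\log(1/\epsilon)$ of the worst-case iteration count, for every rank.
- Upper and lower bounds that match up to an absolute constant for all $p,r,\kappa,\epsilon$, including the high-dimensional regime.

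## 2 Related Work

### 2.1 Trace Ratio Metric Learning

Let $A=S_b$ and $B=S_w$ be the positive semidefinite $p\times p$ scatter matrices of the cannot-links and must-links. Let $1\le r<p$ and $q=p-r$. For symmetric $H$, let $\lambda_1(H)\ge\dots\ge\lambda_p(H)$ be its eigenvalues and $\Lambda_r(H)$ the sum of the first $r$. The problem is
$$F^*=\max_{W^TW=I_r}F(W),\qquad F(W)=\frac{\operatorname{tr}(W^TAW)}{\operatorname{tr}(W^TBW)}.$$
Let $m$ be the sum of the $r$ smallest eigenvalues of $B$, and let $M=\Lambda_r(B)$. We assume $m>0$, which says exactly that $F$ is defined everywhere. The condition number, the same as in (1), is $\kappa(B)=M/m$.

A *leading basis* of $H$ is a matrix of orthonormal eigenvectors for its $r$ largest eigenvalues, with ties broken arbitrarily. From any feasible $W_0$, the iteration is
$$W_{k+1}=\text{a leading basis of }A-F(W_k)B.\tag{3}$$
This is Algorithm 3 of Anonymous (n.d.), with the eigenvector update described in their Section 4.1. Their kernel Algorithm 5 carries out (3) in the span of the feature vectors of the links, so there $p$ is at most the number of links.

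Put $x_k=F^*-F(W_k)$.

**Definition 2.1.** For $\kappa>1$ and $0<\epsilon\le1/2$, let $N=N(p,r,\kappa,\epsilon)$ be the least $k$ such that $x_k\le\epsilon x_0$ for every instance with $\kappa(B)\le\kappa$, every $W_0$, and every choice of leading bases.

Arithmetic is exact, $\log$ is the natural logarithm, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless subscripts indicate otherwise.

### 2.2 Known Convergence Rates

Zhang et al. (2010) proved global linear convergence of (3), and local quadratic convergence under an eigengap. Zhang et al. (2013) proved superlinear convergence without the gap. Beck & Sharon (2022) give a further rate analysis, and Jia & Lai (2021) treat inexact eigenvectors. For a fixed instance, eventual quadratic convergence without a gap also follows from strong semismoothness of eigenvalues (Sun & Sun, 2002) and semismooth Newton theory (Qi & Sun, 1993). That argument does not say when the quadratic phase begins.

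Iteration (3) is a case of the method of Dinkelbach (1967). The closest uniform result we know is due to Wang et al. (2026). For scalar concave equations with slopes in a fixed range, they show that the minimax error after $k$ queries is $\exp(-k\log k+O(k))$, and that Newton's method attains it. For (3) with fixed $\kappa$, this gives $O_\kappa(L/\log L)$ steps as $L\to\infty$. Their doubly exponential rates need a common neighborhood of smoothness around the root. Trace ratio problems have no such neighborhood, since eigenvalues can cross arbitrarily close to the root. We nevertheless replace $L/\log L$ by $(p-1)\log_2L$ in each fixed dimension, and determine the whole transition between the two regimes.

Analyzing Newton steps through nested clusters has a precedent in polynomial root finding (Renegar, 1987). Our eigenvector estimates are residual arguments in the style of Davis & Kahan (1970), and our examples use classical secular equations (Golub, 1973).

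### 2.3 Connection with Newton's Method

Set $C=A-F^*B$ and
$$h(x)=\Lambda_r(C+xB)=\max_{W^TW=I}\operatorname{tr}\big(W^T(C+xB)W\big).$$
Then $h$ is convex, $h(0)=0$, and all its slopes lie in $[m,M]$. For $x>0$ and a leading basis $W$ of $C+xB$, write
$$g=\operatorname{tr}(W^TBW),\qquad Q(W)=-\operatorname{tr}(W^TCW),\qquad T(x)=\frac{Q(W)}g=x-\frac{h(x)}g.$$
Here $g$ is a subgradient of $h$ at $x$, and $T(x)=F^*-F(W)\in[0,x)$. Thus (3) is the Newton iteration $x_{k+1}=T(x_k)$. All statements about $T$ below hold for every choice of leading bases.

Fix a leading basis $W_*$ of $C$ and put $b=\operatorname{tr}(W_*^TBW_*)$. The quotient $h(x)/x$ is nondecreasing on $(0,\infty)$, and
$$m\le b\le h(x)/x\le g\le M.\tag{4}$$

The next lemma uses only convexity and is not new in substance. Part (b) rests on the inequality of Radzik (1992). Summability of error ratios is also the key to the nonsmooth rate of Wang et al. (2026).

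**Lemma 2.2.** *(a) If $0<x<x'$, then $T(x)\le T(x')$.*

*(b) Suppose $\kappa(B)\le\kappa$. For $x_k>0$, let $g_k$ be the subgradient used at $x_k$, and put $s_k=h(x_k)/x_k$, $\theta_k=x_{k+1}/x_k$ and $V_k=\log(g_ks_k/b^2)$. Then $0\le V_k\le2K$, and $\theta_k\le V_k-V_{k+1}$ whenever $x_{k+1}>0$.*

*Proof.* (a) Let $g\le g'$ be the two subgradients. The tangent at $x'$ lies below $h$, so $g'(x-T(x'))\le h(x)=g(x-T(x))\le g'(x-T(x))$.

(b) The range of $V_k$ follows from (4). The subgradient inequality at $x_{k+1}$ reads $h(x_k)\ge h(x_{k+1})+g_{k+1}h(x_k)/g_k$. With $\sigma=s_{k+1}/s_k\in(0,1]$, it gives
$$e^{V_{k+1}-V_k}\le\sigma(1-\theta_k\sigma)\le\sigma e^{-\theta_k\sigma}\le e^{-\theta_k}.$$
The last step holds because $\sigma e^{-\theta_k\sigma}$ increases on $[0,1]$. □

## 3 Gap-Free Error Bounds

### 3.1 Problem Formulation

Choose orthonormal coordinates in which $C=\operatorname{diag}(c_1,\dots,c_p)$, $c_1\ge\dots\ge c_p$, and $W_*=(e_1,\dots,e_r)$. Put $d_i=|c_i-c_r|$ and $D=\operatorname{diag}(d_i)$. For any feasible $W$, the projector $P=WW^T$ has trace $r$. Since $c_1+\dots+c_r=0$,
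$$Q(W)=\sum_{i\le r}d_i(1-P_{ii})+\sum_{i>r}d_iP_{ii}.\tag{5}$$

**Definition 3.1.** For each $i$ with $d_i>0$, the *spectral scale* $X_i>0$ is the solution of $h(X_i)=d_i$, and $\varphi_i(x)=\min\{X_i/x,\;x/X_i\}$. If $d_i=0$, put $\varphi_i=0$.

There are at most $p-1$ scales because $d_r=0$. Measuring eigenvalue distances through $h$, rather than through $\|B\|$, is what removes the condition number from the estimates below.

### 3.2 Bounding One Iteration

Fix $x>0$ and a leading basis $W$ of $C+xB$, with $P$ and $g$ as above. Complete $W$ by orthonormal eigenvectors $W_\perp$. For $H=C-c_rI+xB$, write $HW=W\Gamma$ and $HW_\perp=W_\perp\Gamma_\perp$, with $\Gamma,\Gamma_\perp$ diagonal. The increments $\lambda_i(C+xB)-c_i$ are nonnegative, and the first $r$ sum to $h(x)$. Therefore
$$\Gamma\succeq0,\qquad\Gamma_\perp\preceq h(x)I.$$
Row $i$ of the two eigenvector equations gives
$$e_i^TW(d_iI+\Gamma)=x\,e_i^TBW\quad(i>r),\tag{6}$$
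$$e_i^TW_\perp(d_iI-\Gamma_\perp)=-x\,e_i^TBW_\perp\quad(i\le r).\tag{7}$$

**Lemma 3.2.** *Suppose $d_j>0$.*

*(a) If $j>r$, then $d_jP_{jj}\le2gx^2/X_j$.*

*(b) If $j<r$ and $x\le X_j/2$, then $d_j\sum_{i\le j}(1-P_{ii})\le28gx^2/X_j$.*

*Proof.* Write $d=d_j$ and $X=X_j$. For a unit vector $w$ supported on the last $q$ coordinates, test the maximum defining $h(X)=d$ with $(e_1,\dots,e_{r-1},w)$. This gives
$$X\,w^TBw\le w^T(dI+D)w.\tag{8}$$
By homogeneity, (8) holds for every $w$ with this support.

(a) By (6) and Cauchy–Schwarz, $d^2P_{jj}\le x^2\|e_j^TBW\|^2\le x^2B_{jj}g$. By (8), $B_{jj}\le2d/X$.

(b) We have $\Gamma_\perp\preceq(d/2)I$, because $h(x)\le(x/X)h(X)$. Put $Z=B^{1/2}W_\perp(dI-\Gamma_\perp)^{-1}$. For $i\le j$ we have $d_i\ge d$, so $(dI-\Gamma_\perp)(d_iI-\Gamma_\perp)^{-1}$ is a contraction. Hence (7) gives
$$1-P_{ii}=\|e_i^TW_\perp\|^2\le x^2B_{ii}\|Z\|^2.$$
Since $\sum_{i\le j}B_{ii}\le b\le g$, it suffices to prove $\|Z\|^2\le28/(Xd)$.

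Let $y$ be a unit vector and $w=W_\perp(dI-\Gamma_\perp)^{-1}y$. Then $\|w\|\le2/d$ and $(dI-H)w=W_\perp y$. Split $w=w_1+w_2$ into its parts on the first $r$ and last $q$ coordinates, and put $\beta_l=\sqrt{Xd}\,\|B^{1/2}w_l\|$.

By (4), $Xb\le d$. Thus $\beta_1^2\le Xd\,b\|w_1\|^2\le4$. Taking the inner product of $(dI-H)w=W_\perp y$ with $w_2$ gives
$$w_2^T(dI+D)w_2\le\frac2d+x\,w_2^TBw.$$
Multiply by $d$ and apply (8):
$$\beta_2^2\le2+\frac xX\beta_2(\beta_1+\beta_2)\le2+\beta_2+\frac{\beta_2^2}2.$$
So $\beta_2\le1+\sqrt5$, and $Xd\,\|Zy\|^2\le(\beta_1+\beta_2)^2\le(3+\sqrt5)^2<28$. □

**Theorem 3.3.** *For every instance and every $x>0$,*
$$\frac{T(x)}x\le28\sum_{i}\varphi_i(x)\tag{9}$$
*and*
$$\frac{T(x)}x\le28\sum_{i>r-q}\varphi_i(x)+4\sqrt{b/g}.\tag{10}$$
*The two sums have at most $p-1$ and $2q-1$ nonzero terms, respectively.*

*Proof.* If a scale occurring in the relevant sum lies in $(x,2x)$, the right side exceeds $1$ and there is nothing to prove. Assume this does not happen. Put $\pi_j=P_{jj}$ for $j>r$, and $\pi_j=\min\{1,\sum_{i\le j}(1-P_{ii})\}$ for $j\le r$. Every index $j$ in the relevant sum satisfies
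$$d_j\pi_j\le28\,gx\,\varphi_j(x).\tag{11}$$
This is trivial if $d_j=0$, and follows from Lemma 3.2 if $X_j\ge2x$. If $X_j\le x$, it follows from $d_j=h(X_j)\le X_jh(x)/x\le X_jg$. Now (5) and (11) give (9).

For (10), let $P_{[r]}$ be the leading $r\times r$ block of $P$. Let $0\le\mu_1\le\dots\le\mu_r\le1$ be the eigenvalues of $I-P_{[r]}$. This matrix has rank at most $q$, so $\mu_j=0$ for $j\le r-q$. By Courant–Fischer, $\mu_j$ is at most the largest eigenvalue, and hence the trace, of its leading $j\times j$ block. Thus $\mu_j\le\pi_j$.

Choose an orthogonal $U$ with $U(I-P_{[r]})U^T=\operatorname{diag}(\mu_j)$, and put $W'=(U\oplus I_q)W$. By (5) and (11),
$$Q(W')\le28\,gx\sum_{j>r-q}\varphi_j(x).$$
The matrix $W-W'$ is supported on the first $r$ rows and has spectral norm at most $2$. Therefore $\|B^{1/2}(W-W')\|_F\le2\sqrt b$. With $g'=\operatorname{tr}(W'^TBW')$, we get
$$g-g'\le2\sqrt g\,(\sqrt g-\sqrt{g'})\le4\sqrt{gb}.$$
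Optimality of $W$ for $C+xB$ gives $Q(W)\le Q(W')+x(g-g')$. Dividing by $gx$ proves (10). □

The same row equations give an explicit quadratic bound for an individual instance. It holds from the first step, also when $c_r=c_{r+1}$.

**Proposition 3.4.** *If $F$ is not constant, let $\delta=\min\{d_i:d_i>0\}$. Then $x_{k+1}\le5\|B\|x_k^2/\delta$ for all $k\ge0$.*

*Proof.* Some $d_i$ is positive, since otherwise $C=0$. Put $x=x_k$. As $x_{k+1}\le x_k$, we may assume $0<x\|B\|\le\delta/2$. Then $\Gamma_\perp\preceq(\delta/2)I$ by Weyl's inequality. By (6), the second sum in (5) is at most $x^2\|BW\|_F^2/\delta\le x^2\|B\|g/\delta$. By (7), the first is at most $4x^2\sum_{i\le r}\|Be_i\|^2/\delta\le4x^2\|B\|b/\delta$. Divide by $g\ge b$. □

### 3.3 Counting Iterations between Scales

On a logarithmic axis, (9) says that steps are long when they start far from all scales. The following lemma turns this into a count, however the scales are placed.

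**Lemma 3.5.** *Let $z_0<z_1<\cdots$ be a finite sequence whose increments $u_k=z_{k+1}-z_k$ sum to at most $L$. Let $\omega_1,\dots,\omega_n\in\mathbb R$ and $a\ge1/6$. Suppose every $k$ in a set $\mathcal I$ satisfies $u_k\ge a$ and*
$$e^{-u_k}\le56\sum_{i=1}^ne^{-|z_k-\omega_i|}.\tag{12}$$
*Then*
$$|\mathcal I|\le n\log_2\Big(1+\frac L{na}\Big)+O(n)\qquad\text{and}\qquad|\mathcal I|=O\Big(n\log\Big(1+\frac L{na}\Big)\Big).$$

*Proof.* Put $\bar u=a+L/n$ and discard the at most $n$ indices with $u_k>\bar u$. Since $56<e^5$, each remaining $k\in\mathcal I$ satisfies
$$1\le\sum_{i=1}^n\min\{1,e^{5+u_k-|z_k-\omega_i|}\}.$$
Fix $i$ and sum its term over the remaining $k$. Write $t_k=z_k-\omega_i$. The intervals $[t_k,t_{k+1}]$ do not overlap and have length at least $a$. Their left endpoints are therefore $a$-separated, and so are their right endpoints. We distinguish four cases, writing $y_k=t_k-5$.

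- If $t_{k+1}\le0$, the term is at most $e^{5+t_{k+1}}$. These terms sum to $O(1)$.
- Only $O(1)$ indices have $t_{k+1}>0$ and $y_k<a$.
- If $y_k>\bar u$, the term is at most $e^{\bar u-y_k}$. These terms sum to $O(1)$.
- If $a\le y_k\le\bar u$, we use
$$\min\{1,e^{u-y}\}\le e^{-y}+\log_2\frac{y+u}y\qquad(u\ge0,\ y>0).$$
This is clear for $u\ge y$. For $u\le y$, convexity gives $e^{u-y}\le e^{-y}+u/y$, and $u/y\le\log_2(1+u/y)$. The intervals $[y_k,y_k+u_k]$ do not overlap and lie in $[a,2\bar u]$. These terms therefore sum to at most $\log_2(2\bar u/a)+O(1)$.

Summing over $i$ proves the first bound, which implies the second when $L\ge na$. When $L<na$, use $|\mathcal I|\le L/a\le n\log_2(1+L/(na))$. □

## 4 Worst-Case Instances

### 4.1 Problem Formulation

We specify an instance by $B\succ0$ and a diagonal matrix $C_0$ with $\lambda_r(C_0)=0$. Put
$$C=C_0-\frac{\Lambda_r(C_0)}rI,\qquad A=C+F^*B,$$
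with $F^*$ large enough that $A\succeq0$. Since $\Lambda_r(C)=0$, the optimal ratio is indeed $F^*$. Both $A$ and $B$ are sums of outer products, so they are scatter matrices of suitable links. Moreover $h(x)=\Lambda_r(C_0+xB)-\Lambda_r(C_0)$, and the weights in (5) are the absolute diagonal entries of $C_0$.

In this section the coordinates are labeled as convenient, and $X_i$ denotes a prescribed scale: for an integer $n\ge1$,
$$\ell=L/n,\qquad X_i=e^{-(i-1)\ell}\quad(1\le i\le n+1).$$

**Lemma 4.1.** *Let $0<a<\ell$. Suppose an instance with $\kappa(B)\le\kappa$ satisfies*
$$T(x)\ge e^{-a}x^2/X_i\qquad(X_{i+1}<x\le X_i,\ 1\le i\le n).\tag{13}$$
*Then*
$$N\ge n\Big(\Big\lceil\log_2\Big(1+\frac L{na}\Big)\Big\rceil-1\Big).\tag{14}$$

*Proof.* Let $W_0$ be a leading basis of $C+B$, so that $x_0=T(1)\in[e^{-a},1)$. For each $i\le n$, the first iterate that is at most $X_i$ is at least $e^{-a}X_i$. For $i>1$ this follows from Lemma 2.2(a) and (13) at $x=X_i$.

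While the iterates remain in $(X_{i+1},X_i]$, one step changes $t=\log(X_i/x)$ to at most $2t+a$. After $j$ such steps, $t\le(2^{j+1}-1)a$. The interval therefore contains at least $\lceil\log_2(1+\ell/a)\rceil-1$ iterates. All these iterates exceed $X_{n+1}=\epsilon>\epsilon x_0$. □

Inequality (14) is trivial when $a\ge\ell$, so the constructions below assume $a<\ell$.

### 4.2 Rank-One Instances

Let $n\le q$. On $n+1$ active coordinates, let $C_0=\operatorname{diag}(-d_1,\dots,-d_{n+1})$, where $d_1,\dots,d_n>0$ and $d_{n+1}=0$. Add $r-1$ diagonal entries $1$ and $q-n$ diagonal entries $-1$. Let $B=I/r+vv^T$, where $v$ is supported on the active coordinates and $v_i^2=w_i>0$. Then $\kappa(B)=1+\sum_iw_i$.

For $x>0$, the active block of $C_0+xvv^T$ has exactly one positive eigenvalue $y=y(x)$. Hence
$$h(x)=x+y,\qquad\frac1x=\sum_{j=1}^{n+1}\frac{w_j}{y+d_j}.\tag{15}$$
The corresponding eigenvector has entries $v_j/(y+d_j)$, and by (15) its squared norm is at most $1/(xy)$. Thus (5) gives, for each $i\le n$,
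$$Q(W)\ge\frac{d_iw_i\,xy}{(y+d_i)^2}.\tag{16}$$

**Lemma 4.2.** *For $1\le n\le p-r$, inequality (14) holds with $a=14\log(2+n/K)$.*

*Proof.* Put $\gamma=\min\{2,\kappa^{1/(n+1)}\}$, $\eta=1-1/\gamma$ and $G_i=\gamma^{n+2-i}$. Choose
$$w_i=G_i-G_{i+1}=\eta G_i\quad(i\le n+1),\qquad d_i=8G_iX_i\quad(i\le n).$$
Then $\kappa(B)=G_1\le\kappa$. Also $1/\eta\le\max\{2,1+(n+1)/K\}\le2(2+n/K)$, so $e^\ell>e^a\ge1024/\eta^2$.

Fix $i\le n$. For $0<x\le2X_i$,
$$\sum_{j\le i}\frac{w_j}{d_j}\le\frac1{4X_i}\le\frac1{2x},\qquad\sum_{j>i}w_j\le G_i-1.$$
So (15) gives $y\le2(G_i-1)x$ and $h(x)\le2G_ix$. For $x\le X_i$ it follows that
$$g\le h(2x)/x\le4G_i,\qquad y+d_i\le10G_iX_i.$$

Suppose also $x>X_{i+1}$, and let $j=\min\{i+2,n+1\}$. Either $d_j=0$ or $d_j\le8G_je^{-\ell}x\le w_jx/2$. By (15),
$$y\ge w_jx-d_j\ge w_jx/2\ge\eta G_ix/8.$$
Substituting in (16) gives $Q(W)\ge\eta^2G_ix^2/(100X_i)$. Hence $T(x)\ge\eta^2x^2/(400X_i)$, which implies (13). □

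**Lemma 4.3.** $N=\Omega(1+K)$.

*Proof.* Clearly $N\ge1$, so assume $\kappa\ge3$ and put $R=\sqrt{\kappa-2}$. Take $n=1$, $w_1=d_1=R^2$ and $w_2=1$, so that $\kappa(B)=\kappa$. For $0<x\le1$ and $z=1-x$, equation (15) becomes $y^2+(R^2z-x)y-xR^2=0$. Differentiation in $x$ gives
$$\Delta y'=(R^2+1)y+R^2,\qquad\Delta=\sqrt{(R^2z-x)^2+4xR^2}\le R^2z+3R.$$
Thus $y/y'\le z+3/R$. Since $y\ge x$ by (15),
$$1-T(x)=z+\frac{x+y}{1+y'}\le z+\frac{2y}{y'}\le3z+\frac6R.$$
Starting from $x_0=T(1)$, induction gives $1-x_k+3/R\le3^{k+2}/R$. So $x_k>1/2\ge\epsilon x_0$ whenever $3^k\le R/18$, and $N\ge\log_3(R/18)$. □

### 4.3 Arrowhead Instances

The rank-one instances use only eigenvalues below the $r$-th. To obtain all $p-1$ scales for every rank, we couple the $r$-th coordinate to eigenvalues on both sides.

**Lemma 4.4.** *Let $K_0=\min\{K,1\}$. For $1\le n\le p-1$, inequality (14) holds with $a=14\log(2+n/K_0)$.*

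*Proof.* Note that $e^\ell>e^a\ge1024n^4/K_0$. Label the active coordinates $0,1,\dots,n$, and let $\Pi$ be the projector onto them. Define
$$\zeta=\frac{K_0}{n(n+1)},\qquad E=\sum_{j=1}^n(e_0e_j^T+e_je_0^T),\qquad B=\frac Ir+\zeta(n\Pi+E).$$
Since $\|E\|=\sqrt n$, the matrix $\zeta(n\Pi+E)$ is positive semidefinite, with trace $K_0$. Hence $m\ge1$ and $M\le1+K_0\le\min\{2,\kappa\}$.

Give $C_0$ the active entries $c_0=0$ and $c_j=\pm d_j$, where $d_j=8n\zeta X_j$. Choose the signs so that $c_n<0$, at most $r-1$ are positive, and at most $q$ are negative. This is possible because $n\le p-1$. Fill the other coordinates with entries $\pm R$, so that $C_0$ has exactly $r-1$ positive and $q$ negative entries.

Let $n_+$ be the number of positive $c_j$, and put $t=\zeta x$. For large $R$ and all $0<x\le1$, the leading eigenspace is spanned by the coordinates with entry $R$ and the $n_++1$ leading eigenvectors of
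$$H=\operatorname{diag}(0,c_1,\dots,c_n)+tE.$$
Delete coordinate $0$ and apply Cauchy interlacing to get $\lambda_{n_++1}(H)\ge c_n\ge\lambda_{n_++2}(H)$. Thus eigenvectors of $H$ with eigenvalue above $c_n$ lie in the range of $P$, and those with eigenvalue below $c_n$ lie in its kernel.

Every zero of
$$f(\lambda)=\lambda-\sum_{j=1}^n\frac{t^2}{\lambda-c_j}$$
is an eigenvalue of $H$, with a unit eigenvector $u$ satisfying $u_j=tu_0/(\lambda-c_j)$.

Fix $i\le n$ and $0<x\le X_i$. For $j\le i$ we have $d_j\ge8nt$. On $|\lambda|\le2nt$, these terms together contribute at most $t/6$ to $f$ in absolute value. Consider two cases.

- Suppose $i=n$. Then $f(-t/2)<0<f(t/2)$. Choose a zero $\lambda\in(-t/2,t/2)$. It lies above $c_n$.
- Suppose $i<n$ and $x\ge32nX_{i+1}$. Then $d_j\le t/4$ for $j>i$, so
$$f(t/2)\le\frac t2-\frac{4t}3+\frac t6<0,\qquad f(2nt)\ge2nt-t-\frac t6>0.$$
There is a zero in $(t/2,2nt)$, which lies above $c_n$. Symmetrically, there is a zero in $(-2nt,-t/2)$, which lies below $c_n$. Choose the zero $\lambda$ whose sign is opposite to that of $c_i$.

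In both cases $|\lambda-c_j|\ge t/4$ for all $j\ge1$, so $u_0^2\ge1/(17n)$. Also $|\lambda-c_i|\le5d_i/4$. By the choice of $\lambda$, we have $P_{ii}\ge u_i^2$ if $c_i<0$, and $1-P_{ii}\ge u_i^2$ if $c_i>0$. From (5) and $g\le2$,
$$T(x)\ge\frac{d_iu_i^2}2\ge\frac{t^2}{54nd_i}=\frac{\zeta x^2}{432n^2X_i}\ge\frac{K_0x^2}{864n^4X_i}\ge e^{-a}\frac{x^2}{X_i}.$$
This covers, in particular, $x=X_i$ for every $i\le n$.

It remains to treat $i<n$ and $X_{i+1}<x<32nX_{i+1}$. Here $x^2/X_i\le1024n^2e^{-\ell}X_{i+1}\le X_{i+1}$. Lemma 2.2(a) gives $T(x)\ge T(X_{i+1})\ge e^{-a}X_{i+1}$, which completes the proof of (13). □

## 5 Convergence Analysis

We can now state the worst-case rate of (3).

**Theorem 5.1.** *Let $1\le r<p$, $\kappa>1$ and $0<\epsilon\le1/2$. Put $K=\log\kappa$, $K_0=\min\{K,1\}$ and $L=\log(1/\epsilon)$, and let $\Psi$ be as in (2). Then*
$$N(p,r,\kappa,\epsilon)=\Theta\big(1+K+\Psi(p-r,K)+\Psi(p-1,K_0)\big).\tag{17}$$
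*Moreover, with $n=p-1$,*
$$n\log_2\Big(1+\frac L{14n\log(2+n/K_0)}\Big)-n\;\le\;N\;\le\;n\log_2\Big(1+\frac Ln\Big)+O(p+K).\tag{18}$$
*In particular,*
$$N(p,r,\kappa,\epsilon)=(p-1)\log_2\log(1/\epsilon)+O_{p,\kappa}(1).\tag{19}$$

*Proof.* **Upper bounds.** Take any run and any $\bar k$ with $x_{\bar k}>\epsilon x_0$. It suffices to bound the number of steps $0\le k<\bar k$. Put $z_k=-\log x_k$, so that $u_k=z_{k+1}-z_k=\log(1/\theta_k)$. Then $\sum u_k<L$, and $\sum\theta_k\le2K$ by Lemma 2.2(b).

For the spectral scales of Definition 3.1, put $\omega_i=-\log X_i$. Then $\varphi_i(x_k)=e^{-|z_k-\omega_i|}$. By (9), every step satisfies (12) with $p-1$ centers, after adding arbitrary centers if there are fewer.

At most $2eK$ steps have $u_k<1$. Lemma 3.5 with $a=1$ counts the others and proves the upper bound in (18).

For (17) we use the following claim. If a set $\mathcal I$ of steps satisfies (12) with $n$ centers, and $\sum_{k\in\mathcal I}\theta_k^2\le32\bar K$ for some $\bar K>0$, then
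$$|\mathcal I|=O\big(\bar K+\Psi(n,\bar K)\big).\tag{20}$$
To prove it, write $\alpha=\alpha(n,\bar K)$ and $\nu=\min\{n,L\}$. Since $\alpha/4>1/6$, Lemma 3.5 bounds the number of steps with $u_k\ge\alpha/4$ by $O(\Psi(n,\bar K))$. The other steps have $\theta_k^2>e^{-\alpha/2}$, so their number is at most
$$32\bar K\sqrt{2+\nu/\bar K}=O(\bar K+\nu/\alpha).$$
Here we used $\sqrt{2+z}=O(1+z/\log(2+z))$ for $z\ge0$. Finally, $\nu/(n\alpha)<2$ and $\log(1+w)\ge w/3$ on $[0,2]$, so $\nu/\alpha\le3\Psi(n,\bar K)$. This proves (20).

If $K\le1$, apply (20) to all steps with $n=p-1$ and $\bar K=K$, using $\theta_k^2\le\theta_k$.

If $K>1$, split the steps into
$$\mathcal I_1=\{k:\theta_k>8\sqrt{b/g_k}\},\qquad\mathcal I_2=\{k:\theta_k\le8\sqrt{b/g_k}\}.$$
By (10), the steps in $\mathcal I_1$ satisfy (12) with $2q$ centers. Since $\Psi(2q,K)\le2\Psi(q,K)$, the claim gives $|\mathcal I_1|=O(K+\Psi(q,K))$.

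On $\mathcal I_2$ we have $\theta_k\le8e^{-V_k/4}$, because $s_k\le g_k$. By Lemma 2.2(b), the $V_k$ are nonnegative and decreasing, and
$$\sum_{k\in\mathcal I_2}\theta_k^2\le8\sum_k(V_k-V_{k+1})e^{-V_k/4}\le8\int_0^\infty e^{-v/4}\,dv=32.$$
Apply (20) with $n=p-1$ and $\bar K=1$ to get $|\mathcal I_2|=O(1+\Psi(p-1,1))$. This proves the upper bound in (17).

**Lower bounds.** Lemma 4.4 with $n=p-1$ gives the lower bound in (18), and (19) follows. Lemma 4.3 supplies the term $1+K$ in (17).

Let $(\bar n,\bar K)$ be either $(q,K)$ or $(p-1,K_0)$. Put
$$\alpha=\alpha(\bar n,\bar K),\qquad n=\min\{\bar n,\lfloor L/(15\alpha)\rfloor\}.$$
We always have $\Psi(\bar n,\bar K)\le L/\alpha$. If $n=0$, then $\Psi(\bar n,\bar K)<15\le15N$.

Otherwise $1\le n\le\min\{\bar n,L\}$, so $14\log(2+n/\bar K)\le14\alpha<L/n$. Apply Lemma 4.2 or Lemma 4.4, respectively. Since $\lceil z\rceil-1\ge z/2$ for $z>1$,
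$$N\ge\frac n2\log_2\Big(1+\frac L{14n\alpha}\Big)\ge\frac n2.$$
If $n=\bar n$, the middle expression is at least $\Psi(\bar n,\bar K)/28$. If $n<\bar n$, then $n\ge L/(30\alpha)\ge\Psi(\bar n,\bar K)/30$. In every case $N=\Omega(\Psi(\bar n,\bar K))$, which completes the proof. □

**Corollary 5.2.** *Let $\mathcal E_k$ be the supremum of $x_k/x_0$ over all runs in Definition 2.1 with $x_0>0$. As $k\to\infty$,*
$$\mathcal E_k=\exp\big(-\Theta_{p,\kappa}(2^{k/(p-1)})\big).$$

*Proof.* We have $\mathcal E_k\le\epsilon$ exactly when $N(p,r,\kappa,\epsilon)\le k$. Now invert (19). □

The exponent in (1) grows quadratically in $k$, and that bound needs a gap. The exponent in Corollary 5.2 grows exponentially, needs no gap, and has the best possible base.

For fixed $\kappa$, formula (17) also locates the point at which the dimension begins to matter:
$$N=\begin{cases}\Theta_\kappa\big(L/\log(2+L)\big),&L\le p\log p,\\[3pt]\Theta_\kappa\Big(p\log\big(1+\frac L{p\log p}\big)\Big),&L\ge p\log p.\end{cases}$$
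The general bound for Dinkelbach's method is therefore attained by trace ratio problems up to about $p\log p$ digits of accuracy. Beyond that point, the count grows only logarithmically in the number of digits.

## 6 Conclusion

We determined the worst-case convergence rate of the trace ratio iteration behind 2D and kernel metric learning, with no assumption on eigenvalue separation. Every instance converges quadratically, but the quadratic phase can restart at $p-1$ spectral scales. This gives the exact leading term $(p-1)\log_2\log(1/\epsilon)$, and a count that is sharp up to an absolute constant in all four parameters. The lower bounds concern iteration (3) itself and do not exclude faster algorithms. The robust $\ell_{2,q}$-norm objectives of Anonymous (n.d.), whose subproblems are not solved by a single eigendecomposition, lie outside this analysis.

## References

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under double-blind review, n.d.

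A. Beck and R. Sharon. New results on multi-dimensional linear discriminant analysis. *Operations Research Letters*, 50(1):1–7, 2022.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15(2):318–334, 1973.

Z. Jia and F. Lai. A convergence analysis on the iterative trace ratio algorithm and its refinements. *CSIAM Transactions on Applied Mathematics*, 2(2):297–312, 2021.

T. T. Ngo, M. Bellalij, and Y. Saad. The trace ratio optimization problem. *SIAM Review*, 54(3):545–569, 2012.

L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, pp. 659–669, 1992.

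J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *Journal of Complexity*, 3(2):90–113, 1987.

D. Sun and J. Sun. Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems. *SIAM Journal on Numerical Analysis*, 40(6):2352–2367, 2002.

H. Wang, S. Yan, D. Xu, X. Tang, and T. Huang. Trace ratio vs. ratio trace for dimensionality reduction. In *CVPR*, 2007.

J. Wang, H. Chen, and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638, 2026.

S. Xiang, F. Nie, and C. Zhang. Learning a Mahalanobis distance metric for data clustering and classification. *Pattern Recognition*, 41(12):3600–3612, 2008.

L.-H. Zhang, L.-Z. Liao, and M. K. Ng. Fast algorithms for the generalized Foley–Sammon discriminant analysis. *SIAM Journal on Matrix Analysis and Applications*, 31(4):1584–1605, 2010.

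L.-H. Zhang, L.-Z. Liao, and M. K. Ng. Superlinear convergence of a general algorithm for the generalized Foley–Sammon discriminant analysis. *Journal of Optimization Theory and Applications*, 157:853–865, 2013.
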